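# How Much Information Survives Repeated James-Stein Integration?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a sequence of equally sized studies that fit the same regression model with $d\ge3$ coefficients. Each study shrinks its maximum likelihood estimator (MLE) toward the estimate published by its predecessor, and must have no larger risk than its own MLE under arbitrary heterogeneity. Working in the normal limit model, we ask how many studies' worth of information the sequence retains when all populations are in fact the same. For the James-Stein estimator, the answer is about $0.84\sqrt d$ as $d\to\infty$. Among weighted averages whose weight depends on the data through the usual distance statistic, the best possible answer is $(e/2)^{d/4+o(d)}$. If each study also reports one of $M$ precision grades, updated from that statistic by a common rule, it is $(e/2)^{Md/(2M+2)+o(d)}$. No estimator with the guarantee exceeds $(e/2)^{d/2+o(d)}$. Within this class, therefore, data-dependent standard errors can double the exponent, whereas standard errors fixed in advance do not change it. The bounds extend, uniformly in $d$ and $M$, to any weaker limit on the worst-case risk.

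*Key words and phrases:* data integration, finite memory, lower bound, population heterogeneity, risk

## 1. Introduction

Published coefficient estimates are a common source of external information for a new regression analysis. Because the external population may differ from the internal one, it is desirable to use them in a way that cannot increase the risk. James-Stein (JS) shrinkage achieves this for normal means (Green and Strawderman 1991), linear regression (Han et al. 2024) and more general estimation problems (Dempsey and Taylor 2025; Wang and Lin 2026).

In particular, Han, Li and Taylor (in press), hereafter HLT, used the framework of Hansen (2016) to obtain this guarantee for parametric regression. Their method needs only the external point estimate. They asked whether reporting its uncertainty would permit further improvement.

In this paper, we study how far their method can be improved when it is used repeatedly, so that one study's integrated estimate is the next study's external summary. We take the most favorable setting, in which all studies have the same size, population and model, and work in the normal limit model. Pooling $t$ studies would then give risk $d/t$. We say that a sequence with long-run risk $d/N$ is worth $N$ studies.

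We show that the HLT estimator is worth about $0.84\sqrt d$ studies for large $d$, however long the sequence. We then allow any weight based on HLT's distance statistic, and let each study pass on a standard error with $M$ possible values. Suppose that all studies use the same rule and that its risk never exceeds $B\ge d$; the HLT guarantee is the case $B=d$. Our main result is that the best such rule satisfies
$$\log N=\frac{M}{M+1}\,\Lambda+O\big(\sqrt{B\log B}\big),\qquad \Lambda=\frac12\Big\{B-d\log\Big(1+\frac Bd\Big)\Big\},\tag{1.1}$$
uniformly in $d\ge3$, $B$ and $M$.

Our setting differs from multiple shrinkage (George 1986; Bhagwat et al. 2026) and from the sequential algorithm of Jing et al. (2026), where one analyst holds all the targets. The closest lower bounds are those of Bickel (1983) and Brown and Low (1996), which limit how well a single estimator can do at a point. Our Proposition 1 is a multivariate version of their change-of-measure argument and accounts for $\Lambda$. The factor $M/(M+1)$ is caused by repetition and is, to our knowledge, new. Our construction borrows rare random transitions from finite-memory testing (Hellman and Cover 1970), and the balance between step size and disturbance from exponential smoothing (Muth 1960).

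## 2. Repeated Integration of External Summaries

### 2.1 Notation and Setup

Independent studies $t=1,2,\ldots$, each of size $n$, fit the same canonical generalized linear model with coefficient $\beta\in\mathbb R^d$, $d\ge3$. In the notation of HLT, $Z$ is null and $X^*=X$. Their constrained estimator is then the external estimate itself, and their shrinkage dimension is $d$.

Let $V$ be the asymptotic variance of the MLE, and let study $t$ have true coefficient $\beta_0+n^{-1/2}V^{1/2}\mu_t$. The standardized MLEs $\sqrt n\,V^{-1/2}(\hat\beta_{mle,t}-\beta_0)$ converge to independent vectors
$$X_t\sim N(\mu_t,I_d),\tag{2.1}$$
and the weighted quadratic loss of HLT becomes squared Euclidean error. All our results are stated for model (2.1). It is exact for normal linear regression with a common design and known variance.

### 2.2 Integration Rules

Study $t$ publishes an estimate $A_t$ and a *grade* $g_t\in\{1,\ldots,M\}$, which represents a standard error reported on an $M$-point scale. When $M=1$, only the point estimate is available, as in HLT. We set $A_1=X_1$, $g_1=1$ and
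$$A_t=w_tX_t+(1-w_t)A_{t-1},\qquad T_t=|X_t-A_{t-1}|^2.\tag{2.2}$$
An *$M$-grade rule* is a measurable map that computes $w_t\in\mathbb R$ and $g_t$ from $T_t$, $g_{t-1}$ and an independent random number. Unless we say otherwise, every study uses the same map.

The HLT estimator is the one-grade rule
$$w_t=\{1-(d-2)/T_t\}_+.\tag{2.3}$$
Pretest estimators based on $T_t$ are also one-grade rules. So is every nonrandomized function of $(X_t,A_{t-1})$ that is equivariant under translations and orthogonal transformations.

A rule is *$B$-safe* if
$$E\big(|A_t-\mu_t|^2\mid A_{t-1}=a,\ g_{t-1}=g\big)\le B\quad\text{for all }a,\ g,\ \mu_t.$$
The MLE has risk $d$, so $d$-safety means doing no worse than the MLE for every fixed external report.

### 2.3 The Proposed Estimators

With $\Lambda$ as in (1.1), let $\tau=B+d-4$ and $\lambda=e^{-\Lambda/(M+1)}$. A study that receives grade $g$ uses the weight
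$$w_t=\max(\lambda^{g},\,1-\tau/T_t).\tag{2.4}$$
If $T_t>\tau$, it reports grade 1. Otherwise it reports $\min(g+1,M)$ with probability $\lambda^{g+1}/2$, and $g$ with the remaining probability.

A higher grade thus signals a more precise estimate, and a serious conflict with the new data resets the grade. For $B=d$, the estimator belongs to the family of Baranchik (1970).

## 3. Limits on the Reduction of Risk

### 3.1 Long-Run Risk

We evaluate a rule when all $\mu_t$ are equal. By equivariance, we may take them to be zero. Define
$$R_t=E|A_t|^2,\qquad N=d\Big/\limsup_{L\to\infty}\frac1L\sum_{t=1}^LR_t.$$
Let $N_M(d,B)$ be the supremum of $N$ over all $B$-safe $M$-grade rules. Throughout, $c$ and $C$ denote positive absolute constants, and $\phi$ and $\Phi$ are the standard normal density and distribution function. All proofs are in the Supplementary Materials below.

**Theorem 1.** *Let $\alpha\approx0.84$ be the positive root of $(1-\alpha^2)\Phi(\alpha)=\alpha\phi(\alpha)$. For the rule (2.3), as $d\to\infty$,*
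$$R_t=\{\alpha+o(1)\}\sqrt{2d}\quad\text{uniformly over }t\ge2\sqrt d\log d.$$
*Hence $N\sim\alpha^{-1}\sqrt{d/2}\approx0.84\sqrt d$.*

### 3.2 The Best Possible Improvement

We first record a bound that places no restriction on the form of the estimator.

**Proposition 1.** *Let $B\ge d\ge3$ and $\mu_1=\cdots=\mu_{t-1}=0$. If a possibly randomized estimator of $\mu_t$ based on $X_1,\ldots,X_t$ has risk at most $B$ for every $\mu_t$, then its risk at $\mu_t=0$ is at least $\exp(-\Lambda-C\sqrt{B\log B})$.*

The main result shows what fraction of the exponent $\Lambda$ survives repeated integration.

**Theorem 2.** *For all $B\ge d\ge3$ and $M\ge1$,*
$$-C\log B\ \le\ \log N_M(d,B)-\frac{M}{M+1}\Lambda\ \le\ C\sqrt{B\log B}.$$
*When $B$ exceeds an absolute constant, the left inequality is achieved by the rule of Section 2.3 with at most $M$ grades.*

For $B=d$, we have $e^\Lambda=(e/2)^{d/2}$, which gives the values in the abstract. Theorem 2 also applies to a fixed number of coefficients: as $B\to\infty$, $\log N_M\sim MB/(2M+2)$. To be worth $N$ studies, a sequence must then accept a worst-case risk of $\{2+o(1)\}(1+1/M)\log N$. Without standard errors, this is twice the price $2\log N$ found by Bickel (1983) for a single estimator.

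The intuition for $M=1$ is as follows. Safety forces a study to move away from a correct external estimate with probability about $e^{-\Lambda}$. Later studies cannot recognize the resulting error from their own data. If they normally give their own MLE weight $\eta$, the error lasts for about $1/\eta$ studies, while the weight itself adds risk of order $\eta$. The sum $\eta+e^{-\Lambda}/\eta$ is at least $2e^{-\Lambda/2}$. Grades allow the repair to proceed in stages.

### 3.3 Standard Errors Fixed in Advance

A study could instead report a nominal standard error, such as the exact standard deviation of its estimate under homogeneity. This depends only on $t$, so it is covered by letting a one-grade rule vary with $t$.

**Theorem 3.** *Let $B\ge d\ge3$, and let each study use its own $B$-safe one-grade rule. Then $R_t\ge\exp(-\Lambda/2-C\sqrt{B\log B})$ for every $t$.*

Together, Theorems 2 and 3 answer the question of HLT for repeated integration of the form (2.2). Reported uncertainty can raise the exponent from $\Lambda/2$ to $\Lambda$, but only if it depends on the data.

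## 4. Discussion

We considered studies of equal size that fit the same model. We have not determined the corresponding limits for reduced external models. The upper bound in Theorem 2 requires the form (2.2) and, for $M\ge2$, a rule common to all studies. We did not optimize the constants, so the bounds do not give useful numerical values when both $d$ and $B$ are small.

The loss caused by repetition can be avoided if each study also publishes its unshrunk MLE. For large $B$, study $t$ can then apply the weight $(1-\tau/T)_+$ with the mean of the earlier MLEs as its target. By Lemma 3 below, this is $B$-safe and has risk at most $d/(t-1)+B^Ce^{-\Lambda}$ under homogeneity, which reaches the exponent in Proposition 1.

## Supplementary Materials

Consider one step with true mean zero and incoming estimate $a$. Write
$$r=|a|,\quad Z\sim N(0,I_d),\quad W=Z-a,\quad T=|W|^2,\quad a'=a+wW,$$
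and let $E_a$ and $P_a$ refer to this step.

For bounded $B$, Theorems 2 and 3 follow from Proposition 1 and the rule $w\equiv1$ after enlarging $C$. In S3–S6 we therefore assume that $B$ exceeds a large absolute constant. We use the bounds
$$0.15B\le\Lambda\le B/2,\qquad P(|Z|>B)\le2^{d/2}e^{-B^2/4}\le e^{-B^2/5}.$$

### S1. Proof of Theorem 1

Put $x=|a|^2$, $x'=|a'|^2$, $h(x)=E_ax'-x$ and $x_*=\alpha\sqrt{2d}$. We show that, uniformly in $x$,
$$Q(x):=E_a(x'-x_*)^2-(x-x_*)^2\le-(x-x_*)^2/\sqrt d+o(\sqrt d).\tag{S.1}$$

*The case $x\le16\sqrt d$.* We have $x'-x=2w\,a^{\mathrm T}W+w^2T$. Both $T-d+2$ and $a^{\mathrm T}W$ have $L^4$ norm $O(\sqrt d)$. Also $w\le|T-d+2|/(d-2)$ and $w^2T\le(T-d+2)^2/(d-2)$. Thus $E_a(x'-x)^2=O(1)$.

Along any sequence with $x/\sqrt{2d}\to u$, we have
$$(T-d+2)/\sqrt{2d}\Rightarrow G+u,\qquad T/d\to_p1,\qquad a^{\mathrm T}W/\sqrt{2d}\to_p-u,$$
where $G\sim N(0,1)$. Hence $x'-x\Rightarrow2(G+u)_+(G-u)$. By uniform integrability, uniformly over the present range,
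$$h(u\sqrt{2d})\to H(u):=2\{(1-u^2)\Phi(u)-u\phi(u)\}.$$
Since $H(0)=1$, $H(1)<0$ and $H'(u)=-4u\Phi(u)$, the function $H$ is concave on $[0,\infty)$ with a unique root $\alpha<1$. Concavity gives $(u-\alpha)H(u)\le-(u-\alpha)^2$. Now (S.1) follows from $Q(x)=2(x-x_*)h(x)+O(1)$.

*The case $x>16\sqrt d$.* Let $d\ge256$. The standard JS risk bound $E_ax'\le d-(d-2)^2/(d-2+x)$ (Casella and Hwang 1982) also holds for the dominating positive-part estimator. It gives
$$h(x)\le2-x^2/(d+x)\le-4x/\sqrt d.$$
The map $Z\mapsto a'$ is 2-Lipschitz, so the Gaussian Poincaré inequality gives $\mathrm{var}(x')\le16E_ax'\le16x\le x^2/\sqrt d$. As $E_ax'+x-2x_*\ge x/2$,
$$Q(x)=h(x)(E_ax'+x-2x_*)+\mathrm{var}(x')\le-x^2/\sqrt d,$$
which implies (S.1).

Iterating (S.1) yields $E(|A_t|^2-x_*)^2\le C(1-d^{-1/2})^{t-1}d^2+o(d)$. This is $o(d)$ uniformly over $t\ge2\sqrt d\log d$. ∎

### S2. Proof of Proposition 1

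The earlier observations act as an independent randomization, so the following lemma suffices.

**Lemma 1.** *Let $\delta$ be a randomized estimator based on $X\sim N(\mu,I_d)$ with risk at most $B$ for all $\mu$. For an absolute constant $C_1$,*
$$P_{\mu=0}(|\delta|>1)\ge p:=\exp(-\Lambda-C_1\sqrt{B\log B}).$$

*Proof.* Let $\mathcal S=\{\mu:1\le|\mu|-\sqrt{B+1}\le2\}$. For $\mu\in\mathcal S$, Markov's inequality shows that $|\delta|>1$ has probability at least $1/(B+1)$. By normal and chi-square tail bounds, the event
$$\mathcal E=\{|\delta|>1,\ |X|^2\le B+d+C\sqrt{B\log B}\}$$
then has probability at least $1/(2B+2)$.

Now draw $\mu$ from $N\{0,(B/d)I_d\}$. By Stirling's formula, the $\chi_d$ density is at least $c$ on $[\sqrt d,\sqrt d+3]$, so $P(\mu\in\mathcal S)\ge c\sqrt{d/B}$. The marginal probability of $\mathcal E$ is therefore at least $cB^{-3/2}$. The marginal density of $X$, relative to $N(0,I_d)$, is
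$$(1+B/d)^{-d/2}\exp\{B|X|^2/(2B+2d)\}.$$
On $\mathcal E$ this is at most $\exp(\Lambda+C\sqrt{B\log B})$, which proves the lemma. ∎

### S3. Two One-Step Inequalities

A rule can detect large errors, so we follow a second moment that gives them almost no weight. Put $s=B^{-4}$ and $\varepsilon=e^{-B^2/6}$, and note that $e^{-B}\le p<s^2$. Define
$$F(a)=e^{-|a|^2/(2s)},\qquad\Psi_\xi(a)=(|a|^2-\xi)F(a),\qquad0<\xi\le s^2/4.$$
Then $|\Psi_\xi|\le1$.

**Lemma 2.** *Let the weight $w$ and an event $\mathcal G$ be determined by $T$ and an independent random number. Put $q=|w|\sqrt T$, $\mathcal H=\mathcal G\cap\{q\le s\}$ and $b=E_0\{1_{\mathcal G}e^{-q^2/(2s)}\}$. For every $a$,*
$$E_a\{1_{\mathcal G}\Psi_\xi(a')\}\ge bF(a)(sr^2-3\xi)-\varepsilon,\tag{S.2}$$
$$E_a\{1_{\mathcal G}\Psi_\xi(a')\}-\Psi_\xi(a)\ge F(a)E_0\Big\{\Big(\frac\xi2-3r^2\Big)1_{\mathcal H^c}+\Big(\frac{q^2}8-\frac{r^2q}s\Big)1_{\mathcal H}\Big\}-\varepsilon.\tag{S.3}$$
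*Inside $E_0$, the number $r=|a|$ is held fixed and $W\sim N(0,I_d)$.*

*Proof. Step 1: averaging over the direction.* Under $P_0$, the vector $U=W/|W|$ is uniform on the sphere and independent of $(T,w,\mathcal G)$. Let $K(k)=Ee^{kU_1}$ and $\psi=K'/K$. For $k\ge0$, we have $1\le K(k)\le e^k$.

The density of $U_1$ is proportional to $(1-u^2)^{(d-3)/2}$. Integration by parts and Jensen's inequality give $(d-1)\psi\le k(1-\psi^2)\le2k(1-\psi)$. Hence
$$0\le\psi(k)\le k/(1+k).$$

We have $dP_a/dP_0=\exp(-\sqrt T a^{\mathrm T}U-r^2/2)$. Averaging over $U$ gives $E_a\{1_{\mathcal G}\Psi_\xi(a')\}=E_0(1_{\mathcal G}\Upsilon)$, where
$$\Upsilon=F(a)\,e^{-r^2/2-q^2/(2s)}K(k)(m-\xi),\qquad k=r\sqrt T\,|1+w/s|.$$
Here $m$ is the mean of $|a'|^2$ when $U$ is tilted by $\exp\{-\sqrt T(1+w/s)a^{\mathrm T}U\}$. In particular,
$$m\ge r^2+q^2-2rq\,\psi(k)\ge(r-q)^2+2rq/(1+k).\tag{S.4}$$

The event $\{\sqrt T>B+r\}$ has probability at most $e^{-B^2/5}$ under both $P_a$ and $P_0$. The integrands in (S.2) and (S.3), including the factor $F(a)$, are bounded by 2 in absolute value. The contribution of this event to either inequality is thus less than $\varepsilon/2$. From now on, we assume $\sqrt T\le B+r$.

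We claim that, with $u=\max(r,q)$,
$$m\ge\min(u^2,s)/4.\tag{S.5}$$
If $\min(r,q)\le u/2$, use the term $(r-q)^2$ in (S.4). Otherwise $2rq\ge u^2$, and
$$1+k\le1+u(B+u+u/s)\le1.5+2.5u^2/s\le4\max(1,u^2/s).$$
This proves (S.5).

If $r>1/B$, then (S.5) gives $\Upsilon\ge0$, while $F(a)$ and $r^2F(a)$ are at most $e^{-B^2/2}$. Both assertions follow. It remains to treat $r\le1/B$.

*Step 2: proof of (S.2).* It suffices to show that
$$e^{-r^2/2}K(k)(m-\xi)\ge sr^2-3\xi.$$
If $r^2\ge8\xi$, then (S.5) bounds the left side below by $\min(r^2,s)/16\ge r^2/(16B^2)\ge sr^2$.

If $r^2<8\xi$, the right side is at most $-2\xi$, so we may assume $m<\xi$. Then (S.5) gives $u<s$. Hence $k\le s(B+2)$ and $K(k)\le2$, and the left side is at least $-2\xi$.

*Step 3: proof of (S.3).* Put $k_0=r\sqrt T$ and $\ell=e^{-r^2/2}K(k_0)$. This is the likelihood ratio of $T$, so $\Psi_\xi(a)=E_0\{F(a)\ell(r^2-\xi)\}$. In the present range, $1/2\le\ell\le3$.

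On $\mathcal H^c$, either $\mathcal G$ fails or $q>s$. In the latter case, $m\ge\xi$ by (S.5). Therefore
$$1_{\mathcal G}\Upsilon-F(a)\ell(r^2-\xi)\ge F(a)(\xi/2-3r^2).$$

On $\mathcal H$, write $\Upsilon=F(a)\ell\omega(m-\xi)$, where $\omega=e^{-q^2/(2s)}K(k)/K(k_0)$. Here $k,k_0\le2Br$ and $|k-k_0|\le rq/s$. Since $\psi(k)\le k$,
$$|\log\omega|\le q^2/(2s)+2Br^2q/s\le1/2,\qquad m\ge r^2+q^2-4Br^2q.$$
Using $1/2\le\omega\le2$ and $|\omega-1|\le2|\log\omega|$, we obtain
$$\begin{aligned}\omega(m-\xi)-(r^2-\xi)&\ge q^2/2-8Br^2q-(q^2+4Br^2q)(r^2+\xi)/s\\&\ge q^2/4-9B^3r^2q.\end{aligned}$$
After multiplication by $\ell$, this is at least $q^2/8-r^2q/s$. Taking expectations proves (S.3). ∎

### S4. Proof of the Upper Bound in Theorem 2

The idea is to find a wide range of precisions that no grade represents, and to bound the cost of crossing it.

Fix a $B$-safe $M$-grade rule and $L\ge2/\varepsilon$. Let $(a,g)$ have the law of $(A_t,g_t)$ with $t$ uniform on $\{1,\ldots,L\}$, and put $R=E|a|^2$. We show that
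$$R\ge s^4p^{M/(M+1)}/72.\tag{S.6}$$
Since $d\le B$, this gives the required bound on $N$.

Let $\rho=(s^2/p)^{1/(M+1)}$, so that $\rho\ge sp^{-1/(M+1)}$. Lemma 1 gives $R\ge p$, which proves (S.6) if $\rho<36/s$. We therefore assume $\rho\ge36/s$.

For each grade $i$ of positive probability, define
$$\pi_i=E\{F(a)1(g=i)\},\qquad v_i=\pi_i^{-1}E\{|a|^2F(a)1(g=i)\}.$$
Then $\sum_i\pi_iv_i\le R$ and $\sum_i\pi_i\ge1-R/(2s)$.

Split $[p,s^2]$ into $M+1$ intervals with endpoint ratio $\rho$. One of them, say $[v_-,v_+]$, contains no $v_i$ in its interior. Put $I=\{i:v_i\le v_-\}$ and $\xi=sv_+/3$. Then
$$\xi\le s^2/4,\qquad3v_-\le\xi/4,\qquad\sum_{i\in I}\pi_i\ge1-2R/v_+.\tag{S.7}$$

Apply one more step of the rule to $(a,g)$, obtaining $(a',g')$. By telescoping,
$$E\{1(g'\in I)\Psi_\xi(a')-1(g\in I)\Psi_\xi(a)\}\le2/L\le\varepsilon.\tag{S.8}$$
We bound the left side grade by grade, using Lemma 2 with $\mathcal G=\{g'\in I\}$. The error terms in that lemma add up to $\varepsilon$.

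For $i\notin I$, the contribution in (S.2) is $b\pi_i(sv_i-3\xi)\ge0$.

For $i\in I$, Lemma 1 applied to the rule at grade $i$ gives $P_0(\mathcal H^c)\ge P_0(q>1)\ge p$. Moreover, $\xi/2-3v_i\ge\xi/4$ and $q^2/8-v_iq/s\ge-2v_i^2/s^2$. The contribution in (S.3) is therefore at least $\pi_i(\xi p/4-2v_i^2/s^2)$.

Sum these bounds, and use (S.7), (S.8) and $\sum_{i\in I}\pi_iv_i^2\le v_-R$. This gives
$$\frac{\xi p}4\le2\varepsilon+R\Big(\frac{2v_-}{s^2}+\frac{sp}6\Big)\le2\varepsilon+\frac{3v_-R}{s^2}.$$
Finally, $\xi p/8\ge sp^2/24\ge2\varepsilon$. Hence $R\ge s^2\xi p/(24v_-)=s^3p\rho/72$, which proves (S.6). ∎

### S5. Proof of the Lower Bound in Theorem 2

**Lemma 3.** *Let $0\le\eta\le B^{-4}$, $w=\max(\eta,1-\tau/T)$ and $a^\circ=a+\eta W$. For every $a$,*
$$E_a|a'|^2\le B,\qquad E_a|a'|^2\le E_a|a^\circ|^2+B^Ce^{-\Lambda}.$$
*Moreover, $P_a(T>\tau)\le e^{3-\Lambda}$ if $r^2\le1/B$.*

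*Proof.* Put $\tau'=\tau/(1-\eta)$. The unbiased risk estimate of Stein (1981) equals $d-2d(1-\eta)+(1-\eta)^2T$ for $T<\tau'$, and $d+\tau(B-d)/T$ for $T>\tau'$. Both are at most $B$.

Write $T\mid j\sim\chi^2_{d+2j}$, where $j$ is Poisson with mean $r^2/2$. A Chernoff bound with parameter $B/(2B+2d)$ gives
$$P(\chi^2_{d+2j}>\tau)\le e^{2-\Lambda}(1+B/d)^j.\tag{S.9}$$
Averaging over $j$ proves the last assertion.

The standard identity $E_a\{f(T)a^{\mathrm T}W\}=-2E\{jf(T)\}$ gives
$$E_a|a'|^2-E_a|a^\circ|^2=E\big[(w-\eta)\{(w+\eta)T-4j\}\big].$$
Given $j\le2$, the expectation is at most
$$E\{T1(T>\tau)\mid j\}=(d+2j)P(\chi^2_{d+2j+2}>\tau),$$
which is at most $B^Ce^{-\Lambda}$ by (S.9).

Given $j\ge3$, put $\nu=d+2j-2$, $S\sim\chi^2_\nu$, $y=(S-\tau')_+$ and $z=Ey^2/Ey$. The expectation equals
$$\nu^{-1}(1-\eta)\{(1+\eta)z+2\eta\tau'-4j\}Ey.\tag{S.10}$$
Integration by parts gives $E\{(S-\nu)y^2\}=4E(Sy)$. Together with $Ey^3\,Ey\ge(Ey^2)^2$, this yields
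$$z(z-2j+\tau'-d-2)\le4\tau'.$$
Thus either $z\le2j$ or $z\le4(B+d-4)/(B-6)\le9$. In both cases (S.10) is negative. ∎

Suppose first that $M+1\le\Lambda/(4\log B)$, so that $\lambda\le B^{-4}$ and $M\le B$. By Lemma 3, the rule of Section 2.3 is $B$-safe. Define
$$\mathcal L(a,g)=\lambda^{-g}|a|^2+4d(M-g)/\lambda.$$
Put $\eta=\lambda^g$. Let $(a^\circ,g^\circ)$ be the update that always uses weight $\eta$, never resets the grade, and uses the same random number for promotion. Since $E_a|a^\circ|^2=(1-\eta)^2r^2+\eta^2d$,
$$\begin{aligned}E_a\mathcal L(a^\circ,g^\circ)&\le\Big(\frac1\eta+\frac12\Big)E_a|a^\circ|^2+\frac{4d(M-g)}\lambda-2d\eta\,1(g<M)\\&\le\mathcal L(a,g)-r^2+2d\lambda^M.\end{aligned}\tag{S.11}$$
The difference $\Delta=\mathcal L(a',g')-\mathcal L(a^\circ,g^\circ)$ vanishes unless $T>\tau$. We claim that
$$E_a\Delta\le r^2/2+B^Ce^{-\Lambda}/\lambda.\tag{S.12}$$

If $g=1$, then
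$$\lambda\Delta\le|a'|^2-|a^\circ|^2+4d\,1(g^\circ=2,\ T>\tau).$$
Promotion is independent of $T$ and has probability at most $\lambda^2/2$. Also, $P_a(T>\tau)\le e^{3-\Lambda}+Br^2$. Thus Lemma 3 gives (S.12).

If $g\ge2$, then on $\{T>\tau\}$,
$$\lambda\Delta\le\max(r^2,|Z|^2)+4B^2-|a^\circ|^2/\lambda.$$
The event $|Z|>B$ contributes at most $(1+r^2)\varepsilon/\lambda\le r^2/2+e^{-\Lambda}/\lambda$ to $E_a\Delta$. On $|Z|\le B$, there are two cases.

- If $r^2\le1/B$, the contribution is at most $5B^2e^{3-\Lambda}/\lambda$.
- If $r^2>1/B$, then $|a^\circ|\ge r/2$, so $\lambda\Delta\le5B^3r^2-r^2/(4\lambda)\le0$.

This proves (S.12).

Add (S.11) and (S.12), sum over $t$, and use $\mathcal L\ge0$ and $e^{-\Lambda}/\lambda=\lambda^M$. We obtain
$$\limsup_{L\to\infty}\frac1L\sum_{t=1}^LR_t\le B^C\lambda^M=B^Ce^{-M\Lambda/(M+1)}.$$
For larger $M$, use only $M_0=\lfloor\Lambda/(4\log B)\rfloor-1$ grades. Since $\Lambda/(M_0+1)\le8\log B$, the long-run risk is then at most $B^Ce^{-\Lambda}$, which suffices. ∎

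### S6. Proof of Theorem 3

Apply Lemma 2 with $\xi=s^2/4$ and with $\mathcal G$ the whole sample space. Put
$$D(a)=\Psi_\xi(a)+\xi=r^2F(a)+\xi\{1-F(a)\},$$
so that $0\le D(a)\le2r^2$. We prove by induction that $ED(A_t)\ge s^2\sqrt p/27$. This holds for $t=1$, because $ED(X_1)\ge\xi/2$.

For the rule used by study $t$, let $\kappa^2=E_0\min(q^2/s^2,1)$. Lemma 1 gives $\sqrt p\le\kappa\le1$. By (S.3) and the Cauchy–Schwarz inequality,
$$E_aD(a')\ge D(a)+F(a)(s^2\kappa^2/8-3\kappa r^2)-\varepsilon\ge(1-3\kappa)D(a)+s^2\kappa^2/9.\tag{S.13}$$
If $\kappa\le1/3$, then $ED(A_t)$ is at least a convex combination of $ED(A_{t-1})$ and $s^2\kappa/27$, which completes the step.

Suppose that $\kappa>1/3$. If $D(a)\le s^2/324$, then (S.13) gives $E_aD(a')\ge s^2/162$. Otherwise $r^2\ge s^2/648$. In that case, apply (S.2) with $\xi'=s^3/2000$. Since $sr^2\ge3\xi'$ and $D\ge\Psi_{\xi'}+\xi'$, we get $E_aD(a')\ge\xi'-\varepsilon$. Both bounds exceed $s^2\sqrt p/27$ for large $B$.

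Hence $R_t\ge s^2\sqrt p/54$ for every $t$. ∎

## References

Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Annals of Mathematical Statistics 41*, 642–645.

Bhagwat, P., W. E. Strawderman, and E. I. George (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, pp. 511–528. Academic Press.

Brown, L. D. and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics 24*, 2524–2535.

Casella, G. and J. T. Hwang (1982). Limit expressions for the risk of James-Stein estimators. *Canadian Journal of Statistics 10*, 305–309.

Dempsey, W. and J. M. G. Taylor (2025). Improving prediction in M-estimation by integrating external information from heterogeneous populations. arXiv:2509.04609.

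George, E. I. (1986). Minimax multiple shrinkage estimation. *Annals of Statistics 14*, 188–205.

Green, E. J. and W. E. Strawderman (1991). A James-Stein type estimator for combining unbiased and possibly biased estimators. *Journal of the American Statistical Association 86*, 1001–1006.

Han, P., H. Li, S. Park, B. Mukherjee, and J. M. G. Taylor (2024). Improving prediction of linear regression models by integrating external information from heterogeneous populations: James–Stein estimators. *Biometrics 80*, ujae072.

Han, P., H. Li, and J. M. G. Taylor (in press). Integrating external summary information via James-Stein shrinkage. *Statistica Sinica*, doi:10.5705/ss.202025.0225.

Hansen, B. E. (2016). Efficient shrinkage in parametric models. *Journal of Econometrics 190*, 115–132.

Hellman, M. E. and T. M. Cover (1970). Learning with finite memory. *Annals of Mathematical Statistics 41*, 765–782.

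Jing, W., X. Chen, Y. Duan, K. Wang, and Y. Zhang (2026). Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.

Muth, J. F. (1960). Optimal properties of exponentially weighted forecasts. *Journal of the American Statistical Association 55*, 299–306.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics 9*, 1135–1151.

Wang, R. and X. Lin (2026). Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.
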